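\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lec}{\preccurlyeq_C}
\newcommand{\eqd}{\overset{D}{=}}
\DeclareMathOperator{\OPD}{OPD}

\begin{document}

\title[Ordinal pattern dependence and conditional concordance]{Ordinal pattern dependence and conditional concordance: counterexamples and a short proof of the sharp inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
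Ordinal pattern dependence measures how often two time series order their consecutive values alike. A theorem of Silbernagel and Schnurr (arXiv:2401.13007, 2024) states that it is monotone under either of two sets of conditional concordance assumptions, for patterns of any order $d$. We show that this theorem is false as stated. Its first part fails for every $d\geq3$ and its second part for every $d\geq2$, even for stationary series with continuous marginals. Under the first set of assumptions we prove instead that one minus the ordinal pattern dependence grows by a factor of at most $d-1$, and that this factor is optimal. The proof takes a few lines, treats all orders at once and includes the one valid case of the original theorem. The second set of assumptions admits no finite factor.
\end{abstract}
\maketitle

\section{Introduction}

Ordinal patterns, which go back to Bandt and Pompe \cite{BP}, describe a window of a time series by the ranks of its entries. Schnurr \cite{S} proposed to compare two series through the probability that their patterns agree. The resulting coefficient is called ordinal pattern dependence and is denoted by $\OPD_d$ for windows of length $d$. Limit theorems and a weighted variant can be found in \cite{SD}.

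It is natural to ask whether this coefficient increases when the two series become more concordant. Such monotonicity is the fifth axiom of Grothe et al.\ \cite{GSS} for measures of dependence between random vectors, and it was asserted for $\OPD_d$ in \cite{BDNS}. Silbernagel and Schnurr \cite{SS} refuted that assertion. Their Theorem 4.1 then states that monotonicity does hold under either of two sets of assumptions on conditional distributions, recalled below as (A) and (B). Their argument uses iterated disintegration and approximation, and it is written out for $d=2$ and $d=3$. We know of no other proof and of no earlier correction.

Our aim was a simpler proof of that theorem at full strength. \emph{No such proof exists, because the theorem is false.} This can already be seen by appending two constants to the two-point distributions of \cite[Example 4.2]{SS}. Let
\[
\bX=(X_1,\tfrac32,\tfrac52),\quad \bY=(Y_1,\tfrac32,\tfrac52),\qquad
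\bX^*=(X_1^*,\tfrac32,\tfrac52),\quad \bY^*=(Y_1^*,\tfrac32,\tfrac52),
\]
where $(X_1,Y_1)$ is uniform on $\{(1,3),(2,2)\}$ and $(X_1^*,Y_1^*)$ is uniform on $\{(1,2),(2,3)\}$. The starred pair is comonotone and has the same marginals as the unstarred one. Each assumption either compares identical constants or conditions on constants, so (A) and (B) both hold. Yet the patterns of $\bX$ and $\bY$ agree with probability $1/2$, while those of $\bX^*$ and $\bY^*$ never agree. Accordingly, $\OPD_3$ drops from $1/3$ to $-1/3$.

In Section \ref{sec:counter} we show that stationarity and continuous marginals do not help: only the case of (A) with $d=2$ survives. In Section \ref{sec:proof} we give a short proof that (A) implies
\[
1-\OPD_d(\bX^*,\bY^*)\leq(d-1)\bigl(1-\OPD_d(\bX,\bY)\bigr)
\]
for all $d$, and we show that the constant cannot be lowered.

\section{Preliminaries}

Fix $d\geq2$ and put $J:=\{1,\ldots,d\}$. Throughout, $\bX,\bY,\bX^*,\bY^*$ are random vectors in $\R^d$ on one probability space, with $\bX\eqd\bX^*$ and $\bY\eqd\bY^*$. We write $Z_t:=(X_t,Y_t)$, $\bZ:=(Z_t)_{t\in J}$ and $\bZ_I:=(Z_t)_{t\in I}$ for $I\subset J$, and likewise with stars. For a time series, these vectors consist of the first $d$ observations.

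\begin{definition}\label{def:pattern}
The \emph{ordinal pattern} $\Pi(\bx)$ of $\bx\in\R^d$ is the permutation $(\pi_1,\ldots,\pi_d)$ of $J$ such that, for all $i<j$, we have $\pi_i<\pi_j$ if and only if $x_i\leq x_j$.
\end{definition}

Thus $\pi_i$ is the rank of $x_i$, and ties are broken by the index.

\begin{definition}
Let $p:=\Pr(\Pi(\bX)=\Pi(\bY))$ and $q:=\sum_\pi\Pr(\Pi(\bX)=\pi)\Pr(\Pi(\bY)=\pi)$, and assume $q<1$. The \emph{ordinal pattern dependence} of $\bX$ and $\bY$ is $\OPD_d(\bX,\bY):=(p-q)/(1-q)$.
\end{definition}

The starred vectors give the same $q$. With $p^*:=\Pr(\Pi(\bX^*)=\Pi(\bY^*))$ we therefore have
\begin{equation}\label{eq:opd}
1-\OPD_d(\bX,\bY)=\frac{1-p}{1-q},\qquad 1-\OPD_d(\bX^*,\bY^*)=\frac{1-p^*}{1-q}.
\end{equation}

\begin{definition}
For random vectors $V,V^*$ in $\R^m$, the \emph{concordance ordering} $V\lec V^*$ means that
\[
\Pr(V\leq v)\leq\Pr(V^*\leq v)\quad\text{and}\quad\Pr(V\geq v)\leq\Pr(V^*\geq v)\qquad\text{for all }v\in\R^m,
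\]
where vectors are compared componentwise. We say that $V\lec V^*$ \emph{given} $W$ if, for almost every $w$, these inequalities hold for the regular conditional distributions of $V$ and $V^*$ given $W=w$.
\end{definition}

By an upper (lower) \emph{orthant} we mean a product of half-lines which are all unbounded above (below). Each half-line may be open or closed. Every orthant is an increasing union of closed ones, so $V\lec V^*$ gives $\Pr(V\in O)\leq\Pr(V^*\in O)$ for all upper and lower orthants $O$.

With $I^c:=J\setminus I$, the assumptions of parts (a) and (b) of \cite[Theorem 4.1]{SS} read as follows.
\begin{itemize}
\item[(A)] For every nonempty $I\subsetneq J$, we have $\bZ_{I^c}\lec\bZ^*_{I^c}$ given $\bZ_I$, and also given $\bZ^*_I$.
\item[(B)] For every $I\subsetneq J$, we have $\bZ_{I^c}\lec\bZ^*_{I^c}$ given $\bZ_I$. For $I=\emptyset$ this means $\bZ\lec\bZ^*$.
\end{itemize}
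The claim made there is that each of (A) and (B) implies $\OPD_d(\bX,\bY)\leq\OPD_d(\bX^*,\bY^*)$, that is, $p\leq p^*$. The fifth axiom of \cite{GSS} asks for the same conclusion from $\bZ\lec\bZ^*$ alone.

\section{Two counterexamples}\label{sec:counter}

Both examples in this section are stationary bivariate time series with uniform marginals. Independence makes their assumptions easy to check.

\begin{lemma}\label{lem:indep}
Let $Z_1,\ldots,Z_d$ be independent, and let $\bZ^*$ be independent of $\bZ$.
\begin{itemize}
\item[(i)] If $\bZ\lec\bZ^*$, then \textup{(B)} holds.
\item[(ii)] If $Z_1^*,\ldots,Z_d^*$ are independent and $Z_t\lec Z_t^*$ for all $t$, then \textup{(A)} and \textup{(B)} hold.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The ordering passes to subvectors by letting arguments tend to $\pm\infty$. Conditioning on $\bZ_I$ changes neither the law of $\bZ_{I^c}$ nor that of $\bZ^*_{I^c}$.

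(ii) Orthant probabilities factor over $t$, so $\bZ\lec\bZ^*$ and (i) applies. Now conditioning on $\bZ_I^*$ leaves the two laws unchanged as well.
\end{proof}

\begin{example}[(B) is insufficient for every $d\geq2$]\label{ex:lag}
Let $X_t,Y_t$ $(t\geq1)$ and $U_t$ $(t\geq0)$ all be independent and uniform on $[0,1]$, and put $Z_t^*:=(U_t,U_{t-1})$. Then $\bX\eqd\bX^*$ and $\bY\eqd\bY^*$. For $\bx,\by\in[0,1]^d$,
\[
\Pr(\bX^*\leq\bx,\bY^*\leq\by)=y_1x_d\prod_{t=1}^{d-1}\min(x_t,y_{t+1})\geq\prod_{t=1}^dx_ty_t=\Pr(\bX\leq\bx,\bY\leq\by).
\]
The reflection $u\mapsto1-u$ gives the same inequality for upper orthants. Hence $\bZ\lec\bZ^*$, and (B) holds by Lemma \ref{lem:indep}(i). Almost surely, $(U_1,\ldots,U_d)$ and $(U_0,\ldots,U_{d-1})$ have the same pattern exactly when all increments of $U_0,\ldots,U_d$ have the same sign. Therefore
\[
p^*=\frac{2}{(d+1)!}<\frac1{d!}=p.
\]
\end{example}

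In particular, $\OPD_d$ violates the fifth axiom for every $d\geq2$. For $d=2$ this is the other result of \cite{SS}, obtained there from a pair of piecewise constant densities on $\R^4$.

\begin{example}[(A) and (B) together are insufficient for every $d\geq3$]\label{ex:iid}
Let $X_t,X_t^*$ $(t\geq1)$ all be independent and uniform on $[0,4]$. Put $Y_t:=f(X_t)$ and $Y_t^*:=g(X_t^*)$, where
\[
f(u):=\begin{cases}u,&1\leq u\leq3,\\4-u,&\text{otherwise},\end{cases}
\qquad
g(u):=\begin{cases}2-u,&u\leq2,\\6-u,&u>2.\end{cases}
\]
(The two copulas are shuffles in the sense of \cite{MST}. The second appears, for instance, in \cite[Example 5.6]{AF}.) Up to endpoints, $f$ and $g$ are involutions which preserve Lebesgue measure on $[0,4]$. So $Z_t$ and $Z_t^*$ have uniform marginals and symmetric distribution functions $F$ and $F^*$. For $0\leq x\leq y\leq4$ we have
\[
4F(x,y)=\begin{cases}(x-1)^+,&y\leq3,\\(x+y-4)^+,&y>3.\end{cases}
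\]
The uniform marginals force $4F^*(x,y)\geq(x+y-4)^+$. Moreover $4F^*(x,y)\geq4F^*(x,x)\geq x-1$, because the set $\{u:u\leq x<g(u)\}$ lies in $[0,1]$ if $x<2$ and in $[2,3]$ otherwise. Thus $F\leq F^*$. For bivariate laws with equal marginals, the survival functions are then ordered too, by inclusion--exclusion. Lemma \ref{lem:indep}(ii) yields (A) and (B).

If $X_1,\ldots,X_d$ all lie in $[1,3]$, then $\bX=\bY$. On the other hand, since $d\geq3$, two of $X_1^*,\ldots,X_d^*$ lie in the same half of $[0,4]$, and $g$ reverses their order. Hence
\[
p^*=0<2^{-d}\leq p.
\]
\end{example}

These examples locate two errors in the argument of \cite{SS}. For $d=3$, it replaces $Z_2$ by $Z_2^*$ after approximating a survival function by sums of indicators of upper orthants. Such sums are increasing, whereas survival functions are decreasing. The underlying obstacle is that $z_1\leq z_2\leq z_3$ confines $z_2$ to a bounded rectangle, whose probability need not increase with concordance. In part (b), the conditional law of $Z_2^*$ given $Z_1$ is moreover used as if it were the conditional law given $Z_1^*$. In Example \ref{ex:lag} these two laws differ.

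\section{Proof of the corrected statement}\label{sec:proof}

Bounded rectangles do not arise if we only ask which entries are low and which are high. For $1\leq k\leq d-1$, let
\[
L_k(\bx):=\{i\in J:\Pi(\bx)_i\leq k\}
\]
be the set of positions of the $k$ smallest entries of $\bx$. These $d-1$ sets together determine $\Pi(\bx)$.

\begin{theorem}\label{thm:main}
Assume \textup{(A)}. Then, for $1\leq k\leq d-1$,
\begin{equation}\label{eq:level}
\Pr\bigl(L_k(\bX)=L_k(\bY)\bigr)\leq\Pr\bigl(L_k(\bX^*)=L_k(\bY^*)\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
1-\OPD_d(\bX^*,\bY^*)\leq(d-1)\bigl(1-\OPD_d(\bX,\bY)\bigr).
\end{equation}
In particular, for $d=2$ we have $\OPD_2(\bX,\bY)\leq\OPD_2(\bX^*,\bY^*)$.
\end{theorem}

Neither stationarity nor continuity is needed. The proof adds the stars in two steps. This device is the classical way to show that Kendall's tau respects concordance (cf.\ \cite[Section 5.1]{N}), and it is used correctly for $d=2$ in \cite{SS}, following \cite{BDNS}. What we add is to apply it to two blocks of entries, and to recover the whole pattern by a union bound.

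\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $I\subset J$ with $|I|=k$. For $v=(x_i,y_i)_{i\in I}$ and $w=(x_j,y_j)_{j\in I^c}$, write $v\lhd w$ if $L_k(\bx)=L_k(\by)=I$. By Definition \ref{def:pattern}, this says that $x_i\leq x_j$ and $y_i\leq y_j$ for all $i\in I$ and $j\in I^c$, with strict inequalities when $i>j$. Hence $\{w:v\lhd w\}$ is an upper orthant and $\{v:v\lhd w\}$ is a lower orthant. It follows that
\[
\Pr(\bZ_I\lhd\bZ_{I^c})\leq\Pr(\bZ_I\lhd\bZ^*_{I^c})\leq\Pr(\bZ^*_I\lhd\bZ^*_{I^c}).
\]
For the first inequality, condition on $\bZ_I$ and use (A) for the set $I$. For the second, condition on $\bZ^*_{I^c}$ and use (A) for the set $I^c$. Summing over all $I$ of size $k$ gives \eqref{eq:level}.

Two patterns differ if and only if their sets $L_k$ differ for some $k$. Thus
\[
1-p^*\leq\sum_{k=1}^{d-1}\Pr\bigl(L_k(\bX^*)\neq L_k(\bY^*)\bigr)\leq\sum_{k=1}^{d-1}\Pr\bigl(L_k(\bX)\neq L_k(\bY)\bigr)\leq(d-1)(1-p),
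\]
which is \eqref{eq:main} by \eqref{eq:opd}.
\end{proof}

The theorem also restores exact monotonicity for every $d$ if partial agreement of patterns is rewarded, as in the weighted approach of \cite[Section 3]{SD}. Let $\delta(\bx,\by):=\#\{k:L_k(\bx)\neq L_k(\by)\}$, which defines a metric on patterns, and let $\bY'$ be a copy of $\bY$ independent of $\bX$. By \eqref{eq:level}, the coefficient
\[
\mu_d(\bX,\bY):=1-\frac{\mathbb{E}\,\delta(\bX,\bY)}{\mathbb{E}\,\delta(\bX,\bY')}
\]
satisfies $\mu_d(\bX,\bY)\leq\mu_d(\bX^*,\bY^*)$ under (A). The same formula with the discrete metric on patterns gives $\OPD_d$, and $\mu_2=\OPD_2$.

We close with two examples which show that neither the constant nor the choice of (A) over (B) in Theorem \ref{thm:main} is an artifact of the proof.

\begin{example}[The factor $d-1$ is optimal, even for i.i.d.\ series with continuous marginals]
Fix $0<\varepsilon<1$. Let $X_t,X_t^*$ be uniform on $[0,1]$ and let $B_t,B_t^*$ be Bernoulli variables with mean $\varepsilon$, all independent. Put
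\[
Y_t:=X_t+B_t1_{\{X_t<\varepsilon\}},\qquad Y_t^*:=X_t^*+\varepsilon B_t^*.
\]
Given that the respective Bernoulli variable is $0$, the pairs $Z_t$ and $Z_t^*$ have the same law. Given that it is $1$, both pairs have marginals uniform on $[0,1]$ and $[\varepsilon,1+\varepsilon]$. In that case $Z_t^*$ is comonotone, so each of its orthant probabilities is the minimum of the two marginal probabilities, the largest possible value. Hence $Y_t\eqd Y_t^*$ and $Z_t\lec Z_t^*$, and Lemma \ref{lem:indep}(ii) gives (A) and (B).

We have $1-p\leq\Pr(\bX\neq\bY)\leq d\varepsilon^2$. The starred patterns differ whenever $B_t^*=1$ for exactly one $t\in J$, this $t$ satisfies $X_t^*<1-\varepsilon$, and $X_t^*<X_s^*<X_t^*+\varepsilon$ for some $s\in J$. Therefore
\[
1-p^*\geq d\varepsilon(1-\varepsilon)^d\bigl(1-(1-\varepsilon)^{d-1}\bigr)=\bigl(d-1+o(1)\bigr)\,d\varepsilon^2\qquad(\varepsilon\to0).
\]
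So \eqref{eq:main} fails with any constant smaller than $d-1$.
\end{example}

\begin{example}[Under (B), no factor works for general random vectors]
Let $\xi$ be uniform on $\{-1,1\}$, and put $V:=(\xi,0)$, $W:=(0,-\xi)$ and $c_t:=(t+1,t+1)$. Set $Z_t=Z_t^*:=c_t$ for $t\geq3$. Independently of $\xi$, choose one of the following four rows uniformly at random.
\[
\begin{array}{cc@{\qquad}cc}
\toprule
Z_1&Z_2&Z_1^*&Z_2^*\\
\midrule
V&W&c_1&c_2\\
c_1&c_2&V&-W\\
V&c_2&c_1&W\\
c_1&W&V&c_2\\
\bottomrule
\end{array}
\]
Since $-W\eqd W$, both $(Z_1,Z_2^*)$ and $(Z_1^*,Z_2)$ have the law of $(Z_1,Z_2)$. Hence the inequalities in (B) are equalities whenever $I$ meets $\{1,2\}$.

The law of $\bZ^*$ arises from that of $\bZ$ by replacing the mixture component $(V,W)$ by $(V,-W)$. Within this component, $(X_1,Y_2)$ changes from $(\xi,-\xi)$ to the comonotone pair $(\xi,\xi)$, and all other coordinates are constant. Thus $\bX\eqd\bX^*$, $\bY\eqd\bY^*$ and $\bZ\lec\bZ^*$. This gives (B) for the remaining sets $I$, because $\bZ_I$ is then constant.

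The unstarred patterns agree in every row, while the starred patterns differ exactly in the second row. So $p=1$ and $p^*=3/4$. Also $q<1$, since $\Pi(\bX)$ is not constant. We conclude that $\OPD_d(\bX,\bY)=1>\OPD_d(\bX^*,\bY^*)$, which rules out \eqref{eq:main} with any finite constant.
\end{example}

\end{document}
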